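# Equilibrium selection in consensus stopping games with independent players is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a consensus stopping game, play ends only when all players agree to end it. When each player's state follows its own Markov chain, as in kidney exchange, the game has a short description. Yet the known mixed-integer linear program (MILP) for a best pure stationary equilibrium grows exponentially with the number $N$ of players. We ask whether independence permits a compact formulation, and show that it does not. With $N$ part of the input and data written in binary, it is NEXP-complete to decide whether some pure stationary equilibrium attains a given social welfare. This holds for every fixed rational discount factor in $(0,1)$, even if each player has two states, keeps her state with probability at least $0.99$, and has a reward that depends only on her own state. With a larger but constant number of states per player, and no restriction on the chains, the best welfare is NEXP-hard to approximate within a factor $2^{N^{1/6}}$. Hence, without any complexity assumption, no polynomial-time algorithm produces an exact MILP formulation for all of these games.

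**Keywords** Stochastic stopping games · Equilibrium selection · Independent Markov chains · Computational complexity · Compact formulations

**Mathematics Subject Classification** 91A15 · 90C60 · 90C11 · 68Q17

## 1 Introduction

A stochastic game is usually specified by listing its states. In many applications, however, a state is a vector with one coordinate per player, and the coordinates evolve independently. The natural input then consists of one small transition matrix per player, and the list of states is exponentially longer than this input. Whether an algorithm can avoid that list is a basic computational question.

We study this question for *consensus stopping games*, in which every player can veto termination. Dehghanian, Kurt and Schaefer [8] showed that the pure stationary equilibria of these games form an independence system. They optimized over it by branch-and-cut, using an MILP with one binary variable per joint state. All of their test instances have independent individual chains, and have two or three players.

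There is reason to hope for a smaller model. The players cannot steer their chains, each cares only about her own state, everyone observes everything, and the stopping time is the only link between them. With two states per player, the dynamics and stopping rewards consist of just $4N$ numbers. We show that this single link makes equilibrium selection complete for nondeterministic exponential time (NEXP).

### 1.1 Summary of contributions

Throughout, the objective is the sum of the players' payoffs from a given initial state, as in the experiments of [8]. The discount factor is any fixed rational number in $(0,1)$.

First, we prove that equilibrium selection is NEXP-complete for independent two-state players (Theorem 1). The chains can be required to have the increasing failure rate (IFR) property and diagonal entries of at least $0.99$, like the random instances of [8].

Second, we prove that for some absolute constant $q$, approximation within a factor $2^{N^{1/6}}$ is NEXP-hard for independent players with at most $q$ states each (Theorem 2).

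Third, we derive unconditional lower bounds on the time needed to write down an exact MILP formulation, or even a weak MILP relaxation (Corollary 1). We also show that treating identical players symmetrically can lose a factor exponential in the number of those players (Proposition 4).

Our reductions use an unbounded number of players and numbers with polynomially many bits, some of them exponentially small. They make no claim about a fixed number of players.

### 1.2 Outline of the paper

Section 2 discusses earlier work, and Sect. 3 defines the problem. Section 4 treats two-state players, Sect. 5 treats approximation, and Sect. 6 gives the consequences for formulations. Section 7 concludes. The proofs are collected in the Appendix.

## 2 Literature review

Kurt et al. [15] modeled the timing of a kidney exchange as a stochastic game and described its equilibria by an MILP. The general theory and the branch-and-cut method are due to [8]. The strongest published lower bound we know for selecting a pure stationary equilibrium in these games is Dehghanian's NP-hardness theorem [7]. NP-hardness does not exclude a compact MILP.

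Other hardness results for independent chains rely on features that are absent here. Restless bandits are PSPACE-hard [17], but their chains are controlled. Etesami [9] shows that finding a stationary equilibrium with independent chains is PPAD-hard, by placing an arbitrary matrix game in the rewards. Decentralized control is NEXP-complete [3], but there the agents have different information. Its two-agent version with independent transitions and observations falls to NP [2].

NP-complete problems often become NEXP-complete when a circuit describes the input [18]. Our input contains no circuit. The closest analogue is the NEXP-completeness of the product homomorphism problem, due to Willard [20] and sharpened by ten Cate and Dalmau [5]. Section 5 uses their idea of describing a large relation as a union of coordinatewise relations. A stopping game has only one transition matrix, so a new device is needed to realize such a union.

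We also use the graph of a proof system [10], the polynomial set systems of Kautz and Singleton [14], and Karp's digit encoding for subset sum [13].

## 3 Consensus stopping games with independent players

A *product game* has players $i=1,\dots,N$. Player $i$ has a finite state space $S_i$, a transition matrix $P_i$, and a stopping reward $u_i:S_i\to\mathbb Q$. The joint state lies in $\mathscr S=\prod_iS_i$, starts at $\hat s$, and moves from $s$ to $t$ with probability $\prod_iP_i(s_i,t_i)$.

In each period all players observe the joint state and simultaneously vote to stop or to continue. If all vote to stop at $s$, the game ends and player $i$ receives $u_i(s_i)$. Continuation rewards are zero, so this is a special case of the model in [8]. The common discount factor $\lambda\in(0,1)$ is a fixed rational. The input consists of $\hat s$ and the rational entries of all $P_i$ and $u_i$, in binary.

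A pure stationary strategy profile determines a *stopping set* $X\subseteq\mathscr S$. Let $\tau\ge1$ be the first positive time at which the chain $s(0),s(1),\dots$ lies in $X$, and put

$$F_i^X(s)=\mathbb E\big[\lambda^\tau u_i(s_i(\tau))\mathbf 1_{\tau<\infty}\ \big|\ s(0)=s\big].$$

The payoff $w_i^X(s)$ equals $u_i(s_i)$ for $s\in X$ and $F_i^X(s)$ otherwise. By [8, Proposition 1 and Lemma 1], $X$ is the stopping set of a pure stationary equilibrium if and only if

$$u_i(s_i)\ge F_i^X(s)\qquad\text{for all } s\in X\text{ and all } i. \tag{1}$$

We call such a set an *equilibrium*. Its welfare is $W(X)=\sum_iw_i^X(\hat s)$, and $\mathrm{OPT}$ is the largest welfare of an equilibrium. A joint state is *acceptable* if all of its stopping rewards are nonnegative.

**Lemma 1**

(i) *An equilibrium contains only acceptable states, and every single acceptable state forms an equilibrium.*

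(ii) *Deciding whether $\mathrm{OPT}\ge z$, for a given product game and rational $z$, is in NEXP.*

We will often use the fact that (1) holds automatically for a player whose current stopping reward is nonnegative and is her largest one.

## 4 Players with two states

Fix a rational $\beta\in(0,1/2]$, for example $\beta=0.01$.

**Theorem 1** *Deciding whether $\mathrm{OPT}\ge z$ is NEXP-complete for product games in which every player has $S_i=\{0,1\}$, $u_i(0)<u_i(1)$, and $P_i(0,0),P_i(1,1)\ge1-\beta$.*

These chains satisfy $P_i(1,1)\ge P_i(0,1)$, which for two states is the IFR property. The proof has three parts.

### 4.1 A one-step packing problem

A *packing instance* consists of transition matrices $K_1,\dots,K_m$ on $\{0,1\}$, a state $\hat s\in\{0,1\}^m$, thresholds $\theta_i\in(0,1]$, and weights $v_i\ge0$, all rational. Write $K(s,t)=\prod_iK_i(s_i,t_i)$. A set $X\subseteq\{0,1\}^m$ is *feasible* if

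$$\sum_{t\in X:\ t_i=1}K(s,t)\le\theta_i\qquad\text{whenever } s\in X\text{ and } s_i=0. \tag{2}$$

Its value is

$$\operatorname{val}(X)=\sum_{t\in X}K(\hat s,t)\Big(1+\sum_iv_it_i\Big).$$

**Proposition 1** *Given a packing instance and a rational $\xi\in(0,1)$, one can construct in polynomial time a rational $\delta>0$ and a two-state product game with the following properties.*

(i) *Its chains are $K_1,\dots,K_m$ and some auxiliary chains with diagonal entries at least $1-\beta$. Every player has $u_i(0)<u_i(1)$. Players $i\le m$ with the same $(\theta_i,v_i)$ have the same rewards.*

(ii) *Its equilibria are exactly the feasible sets, with all auxiliary coordinates set to $1$.*

(iii) *Every equilibrium satisfies $|W(X)/(\beta\delta)-\operatorname{val}(X)|\le\xi$.*

### 4.2 Distant solutions of a subset sum equation

Write $[n]=\{1,\dots,n\}$. Let $c_1,\dots,c_n,c^*,h,d,M$ be positive integers in binary, with $2\le d\le h<n$ and $c^*\le C:=\sum_jc_j$. Put $c(A)=\sum_{j\in A}c_j$. A family $\mathcal A$ of subsets of $[n]$ is *admissible* if

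$$|A|=h\ \text{ and }\ c(A)=c^*\quad\text{for all }A\in\mathcal A,\qquad |A\setminus B|\ge d\quad\text{for all distinct }A,B\in\mathcal A.$$

**Proposition 2** *It is NEXP-hard to decide whether an admissible family with at least $M$ members exists.*

### 4.3 Enforcing the equation with two stopping states

We turn this problem into a packing instance with $n$ *data players* and two *control players*. Two valuable stopping states will impose opposite inequalities on the remaining stopping states, and together they will enforce the subset sum equation. Set

$$\varepsilon=\frac1{100\cdot2^nC^2},\qquad b=\frac{\beta\varepsilon}{100n},\qquad a=b^{n+1},\qquad x=(ab)^n,\qquad y=2b^{n-h}.$$

The chains are as follows.

- Data player $j\le n$ moves from $1$ to $0$ with probability $a(1+\varepsilon c_j)$, and from $0$ to $1$ with probability $b(1+\varepsilon c_j)$.
- Player $n+1$ changes state with probability $x$, in either direction.
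- Player $n+2$ moves from $0$ to $1$ with probability $y$, and never leaves $1$.

All of these probabilities are at most $2b\le\beta$. We write a joint state as $(A,\sigma)$, where $A$ is the set of data players in state $0$ and $\sigma\in\{00,01,10,11\}$ lists the two control states. The initial state is $(\emptyset,10)$. The thresholds are

$$\theta_j=\tfrac12(ab)^{d-1}\qquad(j\le n),$$

$$\theta_{n+1}=xy\,b^h\big(1+\varepsilon(c^*+\tfrac12)\big),\qquad \theta_{n+2}=y\,a^{n-h}\big(1+\varepsilon(C-c^*+\tfrac12)\big).$$

The only nonzero weight is $v_{n+2}=V:=10/(ya^n)$. We call $s'=(\emptyset,11)$ and $s''=([n],01)$ the *anchors*. Put $z_0=\operatorname{val}(\{s',s''\})$ and $z_1=x(1-y)a^h$.

**Proposition 3**

(i) *A feasible set that omits an anchor has value less than $z_0$.*

(ii) *The feasible sets containing both anchors are exactly the sets $\{s',s''\}\cup\{(A,00):A\in\mathcal A\}$ with $\mathcal A$ admissible. The value of such a set is within $z_1/10$ of $z_0+z_1|\mathcal A|$.*

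Theorem 1 follows from Propositions 1–3.

### 4.4 Identical players

A familiar way to shrink a product model is to record only how many identical players are in each state. The next result shows that this can be very costly, because the best equilibrium can be an error-correcting code.

**Proposition 4** *For $2\le d\le n$ there is a two-state product game, with $n$ identical players who start in the same state and polynomially many auxiliary players, such that the following hold.*

(i) *Its equilibria correspond to the families $\mathcal A$ of subsets of $[n]$ with $|A\setminus B|\ge d$ for all ordered pairs of distinct members. After a common rescaling, the welfare of $\mathcal A$ is within $1/2$ of $|\mathcal A|$.*

(ii) *For $d=2$, every equilibrium that is invariant under permutations of the $n$ identical players has welfare $O(n^22^{-n})\cdot\mathrm{OPT}$.*

The families in (i) are the binary codes that correct $d-1$ errors and detect all unidirectional errors [4].

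## 5 Approximating the best equilibrium

The reduction in Sect. 4 distinguishes welfare levels that are very close together. With more states per player, still bounded by a constant, even a crude approximation is hard.

**Theorem 2** *There is an absolute constant $q$ such that, for product games with at most $q$ states per player, it is NEXP-hard to distinguish $\mathrm{OPT}\ge z$ from $\mathrm{OPT}<2^{-N^{1/6}}z$, where $z>0$ is part of the input.*

A *rule* on $\{0,1\}^n$ consists of a nonempty *scope* $J\subseteq[n]$ and relations $R_j\subseteq\{0,1\}^2$ for $j\in J$. A pair $(s,t)$ *matches* the rule if $(s_j,t_j)\in R_j$ for all $j\in J$.

A *rule system* is a nonempty list of rules that is closed under exchanging the roles of $s$ and $t$. Its *degree* is the largest number of rules whose scopes contain a common coordinate. Its *graph* has vertex set $\{0,1\}^n$, and two distinct vertices are adjacent if they match some rule.

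**Proposition 5** *There is an absolute constant $D$ with the following property. For every language in NEXP there is a polynomial $\pi$ such that, given a word $w$ and an integer $k\ge1$ in unary, one can construct in polynomial time a positive integer $\alpha$ and a rule system of degree at most $D$. The system has at most $k\pi(|w|)$ coordinates and at most $k\pi(|w|)$ rules. The independence number of its graph is at least $\alpha$ if $w$ is in the language, and at most $2^{-k}\alpha$ otherwise.*

The main step is to realize the independent sets of any such graph as the independence system of a product game.

**Proposition 6** *Fix $D$. From a rule system of degree at most $D$, with $n$ coordinates and $L$ rules, one can construct in polynomial time a product game with $N=O(n^2L^3)$ players and at most $4\cdot3^D+6$ states per player. Its equilibria correspond exactly to the independent sets $X$ of the graph, and*

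$$\lambda2^{-n}|X|\le W(X)\le2N\,2^{-n}|X|.$$

The construction tests each rule at a different return time. A chain with boundedly many states cannot count up to that time deterministically, but the logarithm of its return-time distribution can bend upward there. Additional players with log-concave return times cancel these bends, leaving a peak at the time assigned to a rule precisely when the rule is matched.

In the other direction, a factor $2^{O(N)}$ is attainable for bounded private state spaces, up to a horizon factor and a small additive error.

**Proposition 7** *Let $U=\sum_i\max\{0,\max u_i\}$. For every integer $T\ge1$, one can find, in time polynomial in $T$ and the input length, an equilibrium $X$ with*

$$\mathrm{OPT}\le TN|\mathscr S|\,W(X)+\lambda^TU.$$

## 6 Consequences for formulations

By an MILP we mean an explicitly listed maximization problem with rational data. It may use any auxiliary integer or continuous variables. Let $\langle\mathcal G\rangle$ be the input length of a game $\mathcal G$.

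**Corollary 1** *There is a constant $c>0$ such that no deterministic algorithm running in time $O(2^{\langle\mathcal G\rangle^c})$ does either of the following.*

(i) *For every game as in Theorem 1, output an MILP whose optimal value is $\mathrm{OPT}$.*

(ii) *For every game as in Theorem 2, output an MILP whose optimal value lies between $\mathrm{OPT}$ and $2^{N^{1/6}}\mathrm{OPT}$.*

*Moreover, unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm computes $\mathrm{OPT}$ for all games as in Theorem 1 in time polynomial in $|\mathscr S|$ and $\langle\mathcal G\rangle$.*

The method of [8] pays two costs: it expands the joint state space, and then solves an integer program on it. Parts (i) and (ii) show unconditionally that the first cost cannot be made polynomial. The last sentence shows that the second cost remains after the first has been paid, unless $\mathrm{EXP}=\mathrm{NEXP}$.

## 7 Conclusions

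Independence of the players does not make equilibrium selection in consensus stopping games tractable. Two states per player give NEXP-completeness, and a constant number of states gives strong inapproximability. We have not determined the approximability of the two-state case, or the complexity when all data are written in unary.

## Appendix

Symbols introduced inside a proof are local to that proof.

**Proof of Lemma 1** (i) Suppose that $X$ contains a state with a negative reward for player $i$. Choose $s\in X$ minimizing $u_i(s_i)$. Then $F_i^X(s)\ge\lambda u_i(s_i)>u_i(s_i)$, which violates (1). If $X=\{s\}$ and $s$ is acceptable, then $F_i^X(s)\le\lambda u_i(s_i)\le u_i(s_i)$.

(ii) Guess $X$. Each player's payoffs are the unique solution of a rational linear system with $|\mathscr S|$ unknowns. Solve these systems, and check (1) and $W(X)\ge z$. This takes exponential time. □

**Proof of Proposition 1** Let $\Delta$ be the product of the denominators of all entries of the $K_i$ and of all $\theta_i$. Then every $K(s,t)$ and every $\theta_i$ is a multiple of $1/\Delta$. Put $U=1+\sum_i(v_i+1)$. Let $T$ be the least nonnegative integer with

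$$\delta:=\lambda(1-\beta)^T\le\min\Big\{\frac1{8\Delta},\ \frac{\beta\xi}{3U}\Big\}.$$

Since $\beta$ is fixed, $T$ is polynomial in the input length. Give player $i\le m$ the rewards

$$u_i(1)=v_i+\delta,\qquad u_i(0)=\delta\Big(\theta_i+\frac1{2\Delta}\Big)u_i(1)\le2\delta\,u_i(1).$$

Add $T$ *mortal* players. Each starts at $1$, moves to the absorbing state $0$ with probability $\beta$, and has rewards $u(1)=0$ and $u(0)=-1$. Add one more player who starts at $0$, moves to the absorbing state $1$ with probability $\beta$, and has rewards $u(1)=1$ and $u(0)=-1$. This gives (i).

The acceptable states are those with all auxiliary coordinates equal to $1$, and we identify them with $\{0,1\}^m$. Let $X$ be a set of acceptable states. Stopping at a time $\tau\ge2$ requires every mortal player to be at $1$ at time $2$. Hence

$$\mathbb E[\lambda^\tau\mathbf 1_{2\le\tau<\infty}]\le\delta^2. \tag{3}$$

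At $s\in X$, condition (1) can fail only for a player $i\le m$ with $s_i=0$. For such a player,

$$\frac{F_i^X(s)}{\delta u_i(1)}=\sum_{t\in X:\ t_i=1}K(s,t)+e,\qquad 0\le e\le3\delta<\frac1{2\Delta}.$$

Here stops at time $1$ with $t_i=0$ contribute at most $2\delta$ to $e$, and later stops contribute at most $\delta$ by (3). Condition (1) requires the displayed quantity to be at most $\theta_i+1/(2\Delta)$. As the sum and $\theta_i$ are multiples of $1/\Delta$, this is equivalent to (2). Together with Lemma 1(i), this proves (ii).

The initial state is not acceptable, and the total reward of any state is at most $U$. Thus (3) gives

$$W(X)=\beta\delta\sum_{t\in X}K(\hat s,t)\Big(1+\sum_{i\le m}u_i(t_i)\Big)+e',\qquad0\le e'\le\delta^2U.$$

Also $0\le\sum_{i\le m}(u_i(t_i)-v_it_i)\le2\delta U$. The error in (iii) is therefore at most $2\delta U+\delta U/\beta\le\xi$. □

**Proof of Proposition 2** We reduce from the following NEXP-complete tiling problem ([16]; see also [3, Sect. 4]). The input is a set $\mathcal T$ of tile types with a distinguished type $t_0$, horizontal and vertical compatibility relations, and an integer $r\ge1$ in binary. The question is whether the $r\times r$ grid has a compatible tiling with $t_0$ at the origin.

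*Step 1: tokens.* An *item* is a pair (cell, type), where only $t_0$ is allowed at the origin. Two distinct items *clash* if they use the same cell or put incompatible types in adjacent cells. A tiling exists if and only if there are $r^2$ pairwise nonclashing items.

Each item clashes with at most $D=5|\mathcal T|$ others. Give each item exactly $D$ *tokens*: one for each clashing pair that contains it, and private tokens for the remainder. Distinct items then clash exactly when they share a token.

*Step 2: distances.* Encode the tokens as distinct binary strings of a common polynomial length $\ell$. Choose a prime $p$ with $2D^2\ell<p\le4D^2\ell$. Read a token as the coefficient vector of a polynomial over $\mathbb F_p$. The graph of this polynomial has $p$ points, and two different graphs share fewer than $\ell$ points.

Let $Y(I)\subseteq\mathbb F_p^2$ be the union of the $D$ graphs of item $I$, and put $g=2(D-1)p$. If $I$ and $I'$ clash, then $|Y(I)\triangle Y(I')|\le g$. If they are distinct and do not clash, each union has at least $Dp-D^2\ell$ points and the two share at most $D^2\ell$ points. In that case

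$$|Y(I)\triangle Y(I')|\ge2Dp-4D^2\ell>g.$$

*Step 3: linear equations.* Build a polynomial-size NAND circuit that checks whether its input is the canonical encoding of an item $I$, and outputs the $p^2$ indicator bits of $Y(I)$. Introduce a binary variable for each input and each gate. For a gate with inputs $x_1,x_2$ and output $x_3$, add a new binary variable $x_4$ and the equation

$$x_1+x_2+2x_3+x_4=3.$$

This forces $x_3=\mathrm{NAND}(x_1,x_2)$ and determines $x_4$. Require the checking output to equal $1$. The binary solutions now correspond bijectively to the items. Let $k$ be the number of variables so far.

Add $k+1$ copies of each indicator bit, for a total of $h=k+(k+1)p^2$ variables. For each of these $h$ variables $x$, add a variable $\bar x$ and the equation $x+\bar x=1$. Tie each copy $x'$ to its original $x$ by the equation $x+\bar{x}'=1$.

There are now $n=2h$ variables, and the support of every solution has size $h$. Let $A$ and $B$ be the supports corresponding to distinct items $I$ and $I'$. Then $|A\setminus B|$ is the number of unbarred variables on which the two solutions differ, so

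$$0\le|A\setminus B|-(k+1)|Y(I)\triangle Y(I')|\le k.$$

With $d=(k+1)(g+1)$, we have $|A\setminus B|\ge d$ if and only if the items do not clash. Also $2\le d\le h$, because $g+1\le p^2$.

*Step 4: one equation.* All coefficients are nonnegative integers, and both sides of every equation are at most $5$ at binary points. Multiply the $e$th equation by $6^{e}$ and add the results. No carries occur, so the resulting equation $c(A)=c^*$ has the same binary solutions as the system. Every variable occurs, so every $c_j$ is positive. Each right-hand side is at most the sum of the coefficients in its equation, so $c^*\le C$. Take $M=r^2$. □

**Proof of Proposition 3** The data players move from $A$ to $B$ with probability

$$Q(A,B)=a^{|B\setminus A|}\,b^{|A\setminus B|}\,\omega(A,B),$$

where $\omega(A,B)$ is $\prod_{j\in A\triangle B}(1+\varepsilon c_j)$ times the probability that the other data players do not move. The product exceeds $1+\varepsilon c(A\triangle B)$ by a nonnegative amount of at most $(\varepsilon C)^2\le\varepsilon/100$. The probability is at least $1-2nb\ge1-\varepsilon/100$. Therefore

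$$|\omega(A,B)-1-\varepsilon c(A\triangle B)|\le\frac{\varepsilon}{10},\qquad|\omega(A,B)-1|\le\frac{2^{-n}}{10}. \tag{4}$$

In particular, $0.9\le\omega\le1.1$.

*Step 1: states excluded by $s'$.* Let $X$ be feasible and contain $s'$. Every player is in state $1$ at $s'$, so $s'$ contributes to every sum in (2).

- The state $(A,11)$ with $A\ne\emptyset$ moves to $s'$ with probability $(1-x)Q(A,\emptyset)\ge0.8b^n>a$. This exceeds $\theta_j$ for any $j\in A$.
- The state $(A,10)$ moves to $s'$ with probability $(1-x)yQ(A,\emptyset)\ge0.8yb^n>1.1ya\ge\theta_{n+2}$.
- The state $(A,01)$ with $A\ne[n]$ moves to $s'$ with probability $xQ(A,\emptyset)\ge0.9xb^{n-1}>2.2xb^n\ge\theta_{n+1}$.

None of these states can lie in $X$. Hence every member of $X$ other than the anchors has control state $00$.

*Step 2: part (i).* The value of $s'$ is $(1-x)Q(\emptyset,\emptyset)\,y(1+V)\ge0.8y(1+V)$. The other states in which player $n+2$ is at $1$ have total value at most $0.2y(1+V)$. The remaining states have total value at most $1\le0.1yV$. So a set that omits $s'$ has value less than $z_0$.

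Now suppose that a feasible set contains $s'$ and omits $s''$. By Step 1, its other members have control state $00$, so their total value is at most $x$. The value of $s''$ is $xyQ(\emptyset,[n])(1+V)\ge9x$. This proves (i).

*Step 3: the constraints at the anchors.* By Step 1, it remains to consider sets $X=\{s',s''\}\cup\{(A,00):A\in\mathcal A\}$. There is no constraint at $s'$. From $s''$ the control state $00$ is unreachable, so only $s'$ contributes to (2) at $s''$. Its contribution is $xQ([n],\emptyset)\le1.1xb^n$. This is less than $\theta_{n+1}$ and less than $\theta_j$ for every $j\le n$.

*Step 4: the control constraints at $(A,00)$.* The constraint of player $n+1$ is $xyQ(A,\emptyset)\le\theta_{n+1}$, that is,

$$b^{|A|}\omega(A,\emptyset)\le b^h\big(1+\varepsilon(c^*+\tfrac12)\big).$$

By (4), it holds exactly when $|A|>h$, or $|A|=h$ and $c(A)\le c^*$.

The constraint of player $n+2$, divided by $y$, is

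$$(1-x)Q(A,[n])+xQ(A,\emptyset)\le a^{n-h}\big(1+\varepsilon(C-c^*+\tfrac12)\big).$$

The left side differs from $Q(A,[n])$ by at most $x\le\varepsilon a^n/10$. It therefore equals $a^{n-|A|}\big(1+\varepsilon(C-c(A))+e\big)$ with $|e|\le\varepsilon/5$. So this constraint holds exactly when $|A|<h$, or $|A|=h$ and $c(A)\ge c^*$.

Both constraints hold if and only if $|A|=h$ and $c(A)=c^*$.

*Step 5: the data constraints at $(A,00)$.* Assume that all members of $\mathcal A$ have size $h$. Then $(A,00)$ moves to $(B,00)$ with probability

$$(1-x)(1-y)(ab)^{|A\setminus B|}\omega(A,B).$$

If $B\ne A$ and $|A\setminus B|<d$, this is at least $0.8(ab)^{d-1}$, which violates (2) for any $j\in A\setminus B$.

Suppose instead that $|A\setminus B|\ge d$ for all $B\in\mathcal A\setminus\{A\}$, and let $j\in A$. Neither $(A,00)$ nor $s''$ contributes to the sum for $j$, and $s'$ contributes at most $x\le(ab)^d$. The sum is thus at most $2^{n+1}(ab)^d\le\theta_j$.

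Hence $X$ is feasible exactly when $\mathcal A$ is admissible. Each $A\in\mathcal A$ then adds $z_1\omega(\emptyset,A)$ to the value. Since $|\mathcal A|\le2^n$, the estimate in (ii) follows from (4). □

**Proof of Theorem 1** Membership in NEXP is Lemma 1(ii). For hardness, start from an instance of the problem in Proposition 2. All numbers in Sect. 4.3 have polynomially many bits. Apply Proposition 1 with $\xi=z_1/10$, and set

$$z=\beta\delta\big(z_0+z_1(M-\tfrac12)\big).$$

If an admissible family with at least $M$ members exists, Proposition 3 gives $\mathrm{OPT}\ge\beta\delta(z_0+z_1(M-\frac15))>z$. Otherwise it gives $\mathrm{OPT}\le\beta\delta(z_0+z_1(M-\frac45))<z$. The game has the required form by Proposition 1(i). □

**Proof of Proposition 4** Put $b=2^{-2n-1}$. Take the packing instance with $n$ players, all starting at $0$, and

$$K_i(0,1)=\tfrac12,\qquad K_i(1,0)=b,\qquad\theta_i=2^{-n-1}b^{d-1},\qquad v_i=0.$$

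Identify a state with its set of players at $1$. Then $\operatorname{val}(\mathcal A)=2^{-n}|\mathcal A|$ and

$$2^{-n}b^{|A\setminus B|}\le K(A,B)\le b^{|A\setminus B|}.$$

If $|A\setminus B|\ge d$ for all ordered pairs of distinct members, every sum in (2) is at most $2^nb^d=\theta_i$. Conversely, suppose that two distinct members have $|A\setminus B|<d$. Exchanging them if $B\subset A$, we may assume that some $i$ lies in $B\setminus A$. Then $K(A,B)>\theta_i$ violates (2). Part (i) follows from Proposition 1 with $\xi=2^{-n-1}$.

For (ii), consider an invariant equilibrium. If it contained a set of size between $1$ and $n-1$, it would contain two sets with $|A\setminus B|=1$. It also cannot contain both $\emptyset$ and $[n]$. So it has at most one member.

On the other hand, following [12], group the sets of size $\lfloor n/2\rfloor$ by the sum of their elements modulo $n$. Two sets with $|A\setminus B|=1$ fall in different groups. So every group is an equilibrium, and some group has at least $2^n/(n(n+1))$ members. □

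**Proof of Proposition 5** We use the theorem of Feige and Lovász [11], which builds on [1]. Every language in NEXP has a polynomial-time verifier that draws $\rho\ge1$ random bits, sends one question to each of two provers, and decides from their answers. If $w$ is in the language, some pair of functions from questions to answers is always accepted. Otherwise every such pair is accepted with probability at most $1/2$. Questions and answers have fixed polynomial lengths. We adapt the graph construction of [10].

Take a polynomial-size circuit with fan-in and fan-out at most two whose inputs are the random string and the two answers. It outputs the verdict. For each prover $g$ and each position $e$ of that prover's answer, it also outputs, on separate gates, a copy of the question sent to $g$.

A *transcript* assigns bits to all inputs and gates of $k$ disjoint copies of this circuit. It is *valid* if every gate is evaluated correctly and every verdict is acceptance. The vertices are the transcripts, and there are two kinds of rules.

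- Each way for one gate or verdict to be wrong is a pattern on at most three coordinates. Include one rule saying that $s$ shows the pattern and one saying that $t$ does.
- For each circuit copy and each $(g,e)$, include the rule that $s$ and $t$ agree on the question copy for $(g,e)$ and differ in position $e$ of the answer of $g$.

This system has the stated size, and its degree is bounded by an absolute constant. Put $\alpha=2^{k\rho}$.

If $w$ is in the language, use a perfect pair of strategies in every copy. The resulting $\alpha$ valid transcripts form an independent set.

Suppose that $w$ is not in the language. An invalid transcript is adjacent to every other transcript, so an independent set with at least two members consists of valid transcripts. Within this set, in each circuit copy, each prover's answer is a function of that prover's question. So at most $2^{\rho-1}$ random strings occur in each copy, and the $k$ random strings determine the transcript. The set has at most $2^{k(\rho-1)}=2^{-k}\alpha$ members. This bound is at least $1$, so it also covers singletons. □

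**Proof of Proposition 6** Number the rules $k=2,\dots,L+1$, with scopes $J_k$ and relations $R_{kj}$. For each $k$, choose positive integers $m_{kj}$, $j\in J_k$, whose sum is $n$. Put

$$p=3^D,\qquad\zeta=\lambda2^{-n},\qquad\Gamma=\big\lceil8(2p)^n\zeta^{-L-1}\big\rceil,\qquad M=(L+1)^2\lceil\log_2\Gamma\rceil,$$

$$\mu=\frac{L+1}{L+2},\qquad\kappa_k=\Big(\frac{k^2}{k^2-1}\Big)^M.$$

Since $k^2/(k^2-1)\ge1+(L+1)^{-2}$, we have $\kappa_k\ge\Gamma$. The game will have $n$ data players and $2nM$ clock players, so $N=n(1+2M)=O(n^2L^3)$.

*Step 1: sequences that single out one time.* For integers $\ell\ge1$, define

$$\phi_k(\ell)=\max\{1,\ \kappa_k^{2(k-\ell)}\},\qquad\phi_k^+(\ell)=\max\{\phi_k(\ell),\ \Gamma\kappa_k^{k-\ell}\}.$$

Because $1\le\Gamma\le\kappa_k$, these sequences agree for $\ell\ne k$, while $\phi_k^+(k)=\Gamma\phi_k(k)$.

For $j\in[n]$ and $a,e\in\{0,1\}$, let $f_j^{ae}$ be the product, over the rules $k$ with $j\in J_k$, of the following factors: $(\phi_k^+)^{m_{kj}}$ if $(a,e)\in R_{kj}$, and $\phi_k^{m_{kj}}$ otherwise. Then

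$$\prod_{j=1}^nf_j^{s_jt_j}(\ell)=\Gamma^{m(\ell,s,t)}\prod_{k=2}^{L+1}\phi_k(\ell)^n. \tag{5}$$

Here $m(\ell,s,t)$ is the sum of $m_{\ell j}$ over those $j\in J_\ell$ with $(s_j,t_j)\in R_{\ell j}$, and is $0$ if $\ell$ is not the number of a rule. It equals $n$ if $(s,t)$ matches rule $\ell$, and is at most $n-1$ otherwise.

Each of the at most $D$ factors of $f_j^{ae}$ is a maximum of at most three geometric sequences with ratios in $(0,1]$. Hence, for each $(j,a,e)$, we can write

$$2^{-\ell}f_j^{ae}(\ell)=\max_r\ \gamma_r\nu_r^{\ell-1}, \tag{6}$$

with at most $p$ terms, rational $\gamma_r>0$, and rational $\nu_r\in(0,1/2]$.

*Step 2: a cancellation.* Define

$$\psi(\ell)=\ell\mu^{\ell-1}\prod_{k=\ell+1}^{L+1}\Big(\frac{k^2}{k^2-1}\Big)^{k-\ell},$$

so that $\psi(\ell)^{2M}=(\ell\mu^{\ell-1})^{2M}\prod_k\phi_k(\ell)$. For $\ell\le L+1$, telescoping gives

$$\prod_{k=\ell+1}^{L+1}\frac{k^2}{k^2-1}=\mu\,\frac{\ell+1}{\ell},$$

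and hence $\psi(\ell+1)=\psi(\ell)$. For larger $\ell$, we have $\psi(\ell+1)/\psi(\ell)=\mu(\ell+1)/\ell<1$. Thus

$$\psi(\ell)\le\psi(1)\ \text{ for all }\ell\ge1,\quad\text{with equality for }\ell\le L+1. \tag{7}$$

*Step 3: the chains.* Let $\eta>0$ be a parameter to be fixed in Step 4. A data player has two *visible* states, $0$ and $1$, and a clock player has one visible state. Every player also has an absorbing dead state and an initial state. From the initial state she moves to a uniformly random visible state.

For each $(a,e)$ and each term $r$ of (6), data player $j$ has a waiting state. She enters it from the visible state $a$ with probability $\eta\gamma_r/(1-\nu_r)$. In each period she stays there with probability $\nu_r$. Otherwise she moves to a delay state labeled $e$, and from there to the visible state $e$. Starting from $a$, her first return to a visible state occurs at time $\ell+2$ and at $e$ with probability $\eta\sum_r\gamma_r\nu_r^{\ell-1}$. By (6), this is between $1$ and $p$ times $\eta2^{-\ell}f_j^{ae}(\ell)$.

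A clock player moves from her visible state to the first of two waiting states with probability $\eta$. She stays in each waiting state with probability $\mu$ per period. The first leads to the second, and the second leads to the visible state. Her first return occurs at time $\ell+2$ with probability $\eta(1-\mu)^2\ell\mu^{\ell-1}$.

All remaining probability at a visible state goes to the dead state. No player has more than $4p+6$ states.

Identify the joint states in which all players are visible with $\{0,1\}^n$. For two such states, let

$$G(s,t)=\sum_{\ell\ge1}\lambda^{\ell+2}\,\mathbb P_s\big(\text{every player first returns at time }\ell+2\text{, and the joint state is then }t\big).$$

Put

$$E=\lambda^2(1-\mu)^{4nM}\psi(1)^{2nM},\qquad\theta_0=\tfrac12E\zeta^{L+1}\Gamma^n,\qquad\theta=\eta^N\theta_0.$$

By independence and (5), the $\ell$th term of $G(s,t)$ is between $1$ and $p^n$ times

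$$\eta^NE\,\zeta^\ell\,\Gamma^{m(\ell,s,t)}\big(\psi(\ell)/\psi(1)\big)^{2nM}.$$

Using (7), the bound $\sum_{\ell\ge1}\zeta^\ell\le1$, and the choice of $\Gamma$, we obtain

$$G(s,t)\ge2\theta\qquad\text{if }(s,t)\text{ matches a rule}, \tag{8}$$

$$G(s,t)\le\eta^NEp^n\Gamma^{n-1}\le2^{-n}\theta/4\qquad\text{otherwise}. \tag{9}$$

*Step 4: the parameter $\eta$ and the rewards.* Let $\eta H$ be the largest total probability of moving from one visible state to waiting states. Then $H\ge1$, and neither $H$ nor $\theta_0$ depends on $\eta$. Choose

$$\eta=\min\Big\{\frac{2^{-n}}H,\ \frac{\theta_0}{4NH^{N+1}},\ \frac1{\theta_0}\Big\}.$$

The transition probabilities are then well defined, and

$$\eta H\le2^{-n},\qquad N(\eta H)^{N+1}\le\theta/4,\qquad\theta\le1. \tag{10}$$

A data player has reward $1$ at visible state $1$ and reward $\theta$ at visible state $0$. A clock player has reward $1$ at her visible state. All other rewards are $-1$. Every exponent used in defining the game is polynomial in $n$ and $L$, so all numbers have polynomially many bits and can be computed in polynomial time.

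*Step 5: the equilibria.* By Lemma 1(i), we need only consider sets $X\subseteq\{0,1\}^n$. At $s\in X$, condition (1) can fail only for a data player $j$ with $s_j=0$.

Start the chain at $s$. If all players first return simultaneously to a state of $X$, that time is $\tau$. Any other way of stopping requires every player to return at least once and some player to return twice. By independence, this has probability at most $N(\eta H)^{N+1}$. Thus (10) gives

$$0\le F_j^X(s)-\sum_{t\in X}G(s,t)u_j(t_j)\le\theta/4. \tag{11}$$

Suppose that $X$ is independent. We have $G(s,s)\le\eta H\le1/2$, so (9) and (11) give

$$F_j^X(s)\le\theta/2+\theta/4+\theta/4=\theta=u_j(0).$$

Hence $X$ is an equilibrium.

Conversely, suppose that $X$ contains adjacent vertices $s$ and $t$. The rule system is closed under exchange, so we may order them so that $s_j=0$ and $t_j=1$ for some $j$. Then (8) and (11) give $F_j^X(s)\ge2\theta>u_j(0)$, and $X$ is not an equilibrium.

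*Step 6: welfare.* The state at time $1$ is uniform on $\{0,1\}^n$, and each such state has total reward between $1$ and $N$. A later stop requires a return, which has probability at most $\eta H\le2^{-n}$. For nonempty $X$, therefore,

$$\lambda2^{-n}|X|\le W(X)\le N2^{-n}(|X|+1)\le2N2^{-n}|X|.$$

The empty set has welfare $0$. □

**Proof of Theorem 2** Take $D$ from Proposition 5 and put $q=4\cdot3^D+6$. For a language in NEXP and a word $w$, Propositions 5 and 6 give a game with $N\le C_0k^5\pi(|w|)^5$ players, where $C_0$ is a constant. We may assume that $\pi$ takes positive integer values. Choose $k=C_1\pi(|w|)^5$, with the integer constant $C_1$ so large that $N^{1/6}\le k/2$ and $2N/\lambda<2^{k/2}$.

Set $z=\lambda2^{-n}\alpha$. If $w$ is in the language, then $\mathrm{OPT}\ge z$. Otherwise

$$\mathrm{OPT}\le(2N/\lambda)\,2^{-k}z<2^{-k/2}z\le2^{-N^{1/6}}z.\qquad\square$$

**Proof of Proposition 7** If no state is acceptable, return the empty set. Otherwise, for $0\le\ell<T$, a player $i$, and an acceptable state $t$, put

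$$g(\ell,i,t)=\lambda^\ell u_i(t_i)\prod_jP_j^\ell(\hat s_j,t_j).$$

By Lemma 1(i), $\mathrm{OPT}$ is at most $\lambda^TU$ plus the sum of these terms, of which there are at most $TN|\mathscr S|$.

The acceptable states form a product set. For fixed $\ell$ and $i$, the maximum over $t$ can therefore be found one coordinate at a time. So a largest term $g(\ell,i,t)$ can be found in polynomial time. The set $\{t\}$ is an equilibrium. If the chain is at $t$ at time $\ell$, then play under $\{t\}$ stops by that time. Hence $W(\{t\})\ge g(\ell,i,t)$. □

**Proof of Corollary 1** By the nondeterministic time hierarchy theorem [19], some language lies in $\mathrm{NTIME}(2^m)\setminus\mathrm{NTIME}(2^{m/2})$. Theorems 1 and 2 map its words of length $m$ to pairs $(\mathcal G,z)$ of length $O(m^e)$, for some constant $e$. Take $c=1/(2e)$.

An algorithm as in (i) or (ii) would produce, in time $2^{O(\sqrt m)}$, an MILP whose optimal value is at least $z$ exactly when the word is in the language. Feasibility of a rational MILP is in NP [6]. After adding the constraint that the objective is at least $z$, we could therefore recognize the language in nondeterministic time $2^{O(\sqrt m)}$, a contradiction.

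Finally, $|\mathscr S|=2^N$ for the games in Theorem 1. An algorithm polynomial in $|\mathscr S|$ and $\langle\mathcal G\rangle$ would place an NEXP-complete problem in EXP. □

## References

1. Babai, L., Fortnow, L., Lund, C.: Non-deterministic exponential time has two-prover interactive protocols. Comput. Complex. **1**, 3–40 (1991)
2. Becker, R., Zilberstein, S., Lesser, V., Goldman, C.V.: Solving transition independent decentralized Markov decision processes. J. Artif. Intell. Res. **22**, 423–455 (2004)
3. Bernstein, D.S., Zilberstein, S., Immerman, N.: The complexity of decentralized control of Markov decision processes. In: Proceedings of UAI (2000). arXiv:1301.3836
4. Bose, B., Rao, T.R.N.: Theory of unidirectional error correcting/detecting codes. IEEE Trans. Comput. **31**(6), 521–530 (1982)
5. ten Cate, B., Dalmau, V.: A note on the product homomorphism problem and CQ-definability. arXiv:1212.3534 (2012)
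6. Conforti, M., Cornuéjols, G., Zambelli, G.: Integer Programming. Springer, Cham (2014)
7. Dehghanian, A.: Integer Programming Approaches to Stochastic Games Arising in Paired Kidney Exchange and Industrial Organization. Ph.D. thesis, University of Pittsburgh (2015)
8. Dehghanian, A., Kurt, M., Schaefer, A.J.: Optimizing over pure stationary equilibria in consensus stopping games. Math. Program. Comput. **11**, 341–380 (2019)
9. Etesami, S.R.: Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. arXiv:2201.12224 (2022)
10. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM **43**(2), 268–292 (1996)
11. Feige, U., Lovász, L.: Two-prover one-round proof systems: their power and their problems. In: Proceedings of STOC, pp. 733–744 (1992)
12. Graham, R.L., Sloane, N.J.A.: Lower bounds for constant weight codes. IEEE Trans. Inf. Theory **26**(1), 37–43 (1980)
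13. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
14. Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory **10**(4), 363–377 (1964)
15. Kurt, M., Roberts, M.S., Schaefer, A.J., Ünver, M.U.: Valuing prearranged paired kidney exchanges: a stochastic game approach. Boston College Working Papers in Economics 785 (2011)
16. Papadimitriou, C.H.: Computational Complexity. Addison-Wesley, Reading (1994)
17. Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of optimal queuing network control. Math. Oper. Res. **24**(2), 293–305 (1999)
18. Papadimitriou, C.H., Yannakakis, M.: A note on succinct representations of graphs. Inf. Control **71**(3), 181–185 (1986)
19. Seiferas, J.I., Fischer, M.J., Meyer, A.R.: Separating nondeterministic time complexity classes. J. ACM **25**(1), 146–167 (1978)
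20. Willard, R.: Testing expressibility is hard. In: Proceedings of CP, LNCS vol. 6308, pp. 9–23. Springer (2010)
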